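\documentclass[11pt]{article}

\usepackage[margin=20truemm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Existence of Firth's modified estimates by Cramer's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Firth's modified estimator for logistic regression maximizes the likelihood multiplied by Jeffreys' prior.
Ogawa and Tomo proved that, for every design matrix of full column rank, the maximizers form a nonempty bounded set.
We give a self-contained proof of their theorem in a few lines.
The Fisher information matrix $J(\beta)$ and the vector $J(\beta)\beta$ are both bounded functions of the parameter $\beta$.
By Cramer's rule, $\|\beta\|\det J(\beta)$ is then bounded as well, and the theorem follows.
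The argument extends to every link function whose working weight vanishes at infinity, including the probit and complementary log-log links.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Logistic regression is usually fitted by maximum likelihood, but the likelihood has no maximizer when the data are separated \citep{AA84}.
A common remedy is to add half the log-determinant of the Fisher information matrix $J(\beta)$ to the log-likelihood.
\citet{F93} introduced this Jeffreys-prior penalty to reduce bias, and \citet{HS02} recommended it for separated data on the basis of numerical studies.
Bayesian properties of the same prior were studied by \citet{CIK08}.

The remedy works because $\det J(\beta)$ tends to zero as the parameter $\beta$ diverges.
This idea goes back to a sketch in \citet[Section 3.3]{F93}.
\citet{KF21} formulated it as a limit along diverging paths, deduced that the estimate is finite, and treated other link functions.
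\citet{OT23} stressed that an existence proof needs the convergence to be uniform over directions.
They established this uniformity first for square design matrices and then, through the Binet--Cauchy formula, in general.
Their main theorem states that the set of maximizers is nonempty and bounded whenever the design matrix has full column rank.

This note gives a simpler proof of that theorem, under the same assumption.
The key step is to multiply $J(\beta)$ by $\beta$ itself.
The product is bounded term by term, and Cramer's rule turns this into a bound on the determinant that holds in all directions at once.
Section \ref{sec:logit} contains the whole proof.
Section \ref{sec:links} adapts it to other link functions.

\section{Existence in the logistic regression case}
\label{sec:logit}

For $i=1,\dots,n$, let $y_i\in\{0,\dots,m_i\}$ be the number of successes in $m_i\ge1$ trials, and let $x_i^{\top}$ be the $i$-th row of the design matrix $X\in\R^{n\times p}$.
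In the logistic model, the responses are independent binomial variables with success probabilities $\pi_i(\beta)=1/\{1+\exp(-x_i^{\top}\beta)\}$, where $\beta\in\R^p$.
With the binomial coefficients omitted, the log-likelihood is
\begin{equation}
\label{eq:l}
l(\beta)=\sum_{i=1}^n\bigl[y_i\log\pi_i(\beta)+(m_i-y_i)\log\{1-\pi_i(\beta)\}\bigr]\le0.
\end{equation}
Put $w(z)=e^z/(1+e^z)^2$.
The Fisher information matrix, written $X^{\top}MW(\beta)X$ by \citet{OT23}, is
\begin{equation}
\label{eq:J}
J(\beta)=\sum_{i=1}^n m_i\,w(x_i^{\top}\beta)\,x_ix_i^{\top}.
\end{equation}
Firth's modified estimates are the maximizers over $\R^p$ of
\begin{equation}
\label{eq:lstar}
l^*(\beta)=l(\beta)+\frac12\log\det J(\beta).
\end{equation}

The result to be proved is Theorem 1 of \citet{OT23}.

\begin{theorem}
\label{thm:main}
Suppose that $X$ has rank $p$.
Then $l^*$ attains its supremum over $\R^p$, and its maximizers form a bounded set.
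\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $w>0$ and $X$ has rank $p$, the matrix $J(\beta)$ is positive definite, so $l^*$ is finite and continuous.
Hence $S=\{\beta\in\R^p: l^*(\beta)\ge l^*(0)\}$ is closed and nonempty.
For $\beta\in S$, the inequality $l(\beta)\le0$ gives $\det J(\beta)\ge e^{2l^*(0)}$, and Lemma \ref{lem:key} below gives $\|\beta\|\le Ce^{-2l^*(0)}$.
Thus $S$ is compact.
The maximizers of $l^*$ over $S$ therefore exist, and they are exactly its maximizers over $\R^p$.
\end{proof}

\begin{lemma}
\label{lem:key}
There is a constant $C$ such that $\|\beta\|\det J(\beta)\le C$ for all $\beta\in\R^p$.
\end{lemma}

\begin{proof}
Since $1/w(z)=e^z+2+e^{-z}\ge1+|z|$, both $w(z)$ and $zw(z)$ lie in $[-1,1]$.
Writing $z_i=x_i^{\top}\beta$, we see that all entries of
\[
J(\beta)=\sum_{i=1}^n m_i\,w(z_i)\,x_ix_i^{\top}
\qquad\text{and}\qquad
J(\beta)\beta=\sum_{i=1}^n m_i\,z_iw(z_i)\,x_i
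\]
are bounded on $\R^p$.
By Cramer's rule, for $j=1,\dots,p$,
\begin{equation}
\label{eq:cramer}
\beta_j\det J(\beta)=\det\bigl[\,J(\beta)\text{ with its $j$-th column replaced by }J(\beta)\beta\,\bigr].
\end{equation}
The right-hand side is a determinant with bounded entries, so it is bounded.
\end{proof}

The passage from a vanishing determinant to a maximizer is the standard compactness argument, also used by \citet{OT23}.
The simplification lies in Lemma \ref{lem:key}.
To prove its counterpart, they first take $n=p$, bound each weight in terms of the angle between $x_i$ and $\beta$, and show that a sum of absolute cosines has a positive minimum on the unit sphere.
For $n>p$, they expand the determinant over the $p\times p$ minors of $X$ and apply the square case to each nonzero minor.
The single identity \eqref{eq:cramer} replaces the minimization over the sphere, the expansion and the division into cases.
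Their longer argument yields exponential decay of the determinant, which is stronger than Lemma \ref{lem:key}, but the theorem neither asserts nor needs a rate.

One can also reach Theorem \ref{thm:main} from the pathwise limit in \citet[Theorem 1]{KF21}, read as covering every path: from an unbounded sequence in $S$, extract a subsequence converging in $[-\infty,\infty]^p$ and join its terms by line segments.
That route needs this extraction in addition to a proof of the limit.
Lemma \ref{lem:key} involves no limit, and it implies their statement at once.
A finiteness argument also appears, as we recall, in the thesis of \citet{K07}.
We have not been able to consult that thesis or the supplement containing the proofs of \citet{KF21}, so our step-by-step comparison is with \citet{OT23} only.
We know of no earlier use of the boundedness of $J(\beta)\beta$, or of \eqref{eq:cramer}, for this problem.

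\section{Binomial regression models with other link functions}
\label{sec:links}

Now let $\pi_i(\beta)=G(x_i^{\top}\beta)$, where $G$ is a distribution function with a continuous, everywhere positive density $g$.
Define $l$, $J$ and $l^*$ by \eqref{eq:l}--\eqref{eq:lstar}, with the working weight
\[
w(z)=\frac{g(z)^2}{G(z)\{1-G(z)\}}.
\]
For a noncanonical link, maximizing $l^*$ is still penalization by Jeffreys' prior, although it no longer coincides with Firth's bias reduction.

The proof in Section \ref{sec:logit} applies unchanged if $w(z)$ and $zw(z)$ are bounded.
A small modification covers the weaker condition of \citet[Section 3.2]{KF21},
\begin{equation}
\label{eq:vanish}
w(z)\to0\quad\text{as }|z|\to\infty.
\end{equation}
The next statement includes Proposition 3 of \citet{OT23}.

\begin{proposition}
\label{prop:links}
Suppose that $X$ has rank $p$ and that \eqref{eq:vanish} holds.
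Then $l^*$ attains its supremum over $\R^p$, and its maximizers form a bounded set.
In particular, this is true for the probit, complementary log-log, log-log and cauchit links.
\end{proposition}

\begin{proof}
The function $w$ is continuous and vanishes at infinity.
Hence $w$, and with it $J(\beta)$, is bounded.
Moreover, for each $\varepsilon>0$ there is a constant $K_\varepsilon$ with $|zw(z)|\le K_\varepsilon+\varepsilon|z|$ for all $z$, so that
\[
\|J(\beta)\beta\|\le K_\varepsilon\sum_{i=1}^n m_i\|x_i\|+\varepsilon\|\beta\|\sum_{i=1}^n m_i\|x_i\|^2.
\]
Thus $J(\beta)\beta=o(\|\beta\|)$ as $\|\beta\|\to\infty$.
Expanding the right-hand side of \eqref{eq:cramer} along the $j$-th column gives $\beta_j\det J(\beta)=o(\|\beta\|)$ for every $j$, and so $\det J(\beta)\to0$.
The set $S$ in the proof of Theorem \ref{thm:main}, on which $\det J(\beta)\ge e^{2l^*(0)}$, is therefore bounded, and the rest of that proof is unchanged.
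Lemma \ref{lem:links} verifies \eqref{eq:vanish} for the four named links.
\end{proof}

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{theorem}{0}

\section{A lemma used for Proposition \ref{prop:links}}

The following fact is recorded in \citet[Table 1]{KF21}.
We include a proof for completeness.

\begin{lemma}
\label{lem:links}
The probit, complementary log-log, log-log and cauchit links satisfy \eqref{eq:vanish}.
\end{lemma}

\begin{proof}
The four densities $g(z)$ are, respectively,
\[
\frac{e^{-z^2/2}}{\sqrt{2\pi}},\qquad
\exp(z-e^{z}),\qquad
\exp(-z-e^{-z}),\qquad
\frac{1}{\pi(1+z^2)}.
\]
Their derivatives are $g(z)$ multiplied by $-z$, $1-e^z$, $e^{-z}-1$ and $-2z/(1+z^2)$, respectively.
In each case, $g(z)\to0$ and $g'(z)\to0$ as $|z|\to\infty$.
L'H\^opital's rule gives
\[
\lim_{z\to-\infty}\frac{g(z)^2}{G(z)}=\lim_{z\to-\infty}2g'(z)=0,
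\qquad
\lim_{z\to\infty}\frac{g(z)^2}{1-G(z)}=-\lim_{z\to\infty}2g'(z)=0.
\]
In each limit, the remaining factor in the denominator of $w(z)$ tends to $1$.
\end{proof}

\end{document}
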